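\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Counting Proof of the Tradeoff Among Storage, Computation, and Communication over Star Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded MapReduce over a star network, extra storage and computation at the nodes reduce the traffic to and from an access point. Yan, Tang, Tao and Huang determined the achievable region of storage, computation, upload and download, and its Pareto-optimal surface, when arbitrary intermediate values must be recovered without error. We give a short, self-contained proof of their theorem. The converse bounds both links by one count of transcripts. Jensen's inequality then shows that every scheme is matched or beaten, in all four loads at once, by time sharing among three known schemes. The proof uses no entropy, no supporting planes and no earlier converse.
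\end{abstract}

\section{Introduction}
Large computations are often spread over many devices by means of MapReduce \cite{MapReduce}. The nodes first map their stored files to \emph{intermediate values} (IVs). They then shuffle the IVs among themselves, and each node reduces the IVs it has collected to an output.

The \emph{coded distributed computing} (CDC) scheme of Li \emph{et al.} \cite{CDC} shortens the shuffle by replicating files and sending coded multicasts of the kind used in coded caching \cite{MAN}. Ezzeldin \emph{et al.} \cite{EKF} noticed that CDC can skip many of its map computations. Yan, Yang and Wigger \cite{YYW18,YYW22} then found the optimal tradeoff among storage, computation and communication for a shared link. The lower bounds in \cite{CDC,YYW18} come from an induction on conditional entropies indexed by sets of nodes. Yu \emph{et al.} \cite{Yu} and Krishnan \emph{et al.} \cite{KNL} extended that induction to general data exchange.

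In a star network, the nodes are connected only through an \emph{access point} (AP). Li \emph{et al.} \cite{Wireless} found the least upload and download for given storage. Yan, Tang, Tao and Huang \cite{Star} added the computation load and characterized the resulting four-dimensional region. Their converse draws on three earlier ones. The upload bound is taken from \cite{YYW22}. For the download, one family of facets is obtained from \cite{KNL} by constructing supporting planes, and a second family is taken from \cite{Wireless}.

\emph{This paper proves the whole theorem of \cite{Star} from one counting lemma and the convexity of $1/j$.} Consider the IVs that a node needs from files it does not store, and let $j$ be the number of nodes that compute such an IV. Counting transcripts shows that these IVs cost at least $\sum 1/j$ on the uplink and $\sum 1/(j+1)$ on the downlink, in units of one IV. We add the observation that $\sum 1/(K-j)\le N$ when there are $K$ nodes and $N$ files. After averaging, this is exactly the condition for the mean of $j$ to be attainable by time sharing. Hence the converse yields a point of the optimal surface below the given scheme, and no facet needs a bound of its own. The theorem and the achieving scheme are not new; Remark~\ref{rem:credit} gives the origin of each ingredient.

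\emph{Paper Organization:} The model is recalled in Section~\ref{sec:model} and the theorem is stated in Section~\ref{sec:main}. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse, and Section~\ref{sec:concl} closes the paper. The Appendix reads off the facets and the Pareto-optimal points.

\emph{Notations:} We write $[n]=\{1,\ldots,n\}$, and $\oplus$ for bitwise XOR. Logarithms have base $2$. Vectors are compared coordinatewise, and $Z$ \emph{lies above} $P$ if $Z\ge P$. The symbols $\triangle$ and $\boxminus$ denote the filled triangle and trapezoid with the listed vertices.

\section{System Model}\label{sec:model}
We use the model of \cite{Star}. There are $K$ nodes, an AP, and $N$ files $w_1,\ldots,w_N\in\mathbb F_2^W$. The output of node $k$ is a function of the IVs $v_{k,n}=f_{k,n}(w_n)\in\mathbb F_2^V$, $n\in[N]$. A \emph{scheme} has three phases.

1) \textbf{Map Phase:} Node $k$ stores a set $\mathcal M_k$ of files and computes a set $\mathcal C_k\subseteq\{v_{q,n}:q\in[K],\,w_n\in\mathcal M_k\}$ of IVs.

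2) \textbf{Shuffle Phase:} Node $k$ uploads a signal $X_k\in\mathbb F_2^{l_k}$, which is a function of the IVs in $\mathcal C_k$. The AP broadcasts a signal $X\in\mathbb F_2^{l}$, which is a function of $(X_1,\ldots,X_K)$.

3) \textbf{Reduce Phase:} From $X$ and the IVs in $\mathcal C_k$, node $k$ recovers $v_{k,1},\ldots,v_{k,N}$ and evaluates its output.

Recovery must be correct for all values of the $NK$ IVs. This is the same as zero-error recovery of independent uniform IVs, which is the setting of the converse in \cite{Star}.

\begin{definition}[Loads]
The storage load, computation load, upload and download of a scheme are
\[
r=\frac{\sum_k|\mathcal M_k|}{N},\qquad
c=\frac{\sum_k|\mathcal C_k|}{NK},\qquad
L=\frac{\sum_k l_k}{NKV},\qquad
D=\frac{l}{NKV}.
\]
\end{definition}

As in \cite{Star}, the region is defined within the nontrivial regime
\begin{equation}\label{eq:regime}
1\le c\le r\le K,\qquad 0\le D\le L\le 1-\frac rK.
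\end{equation}

\begin{definition}[Fundamental SCC Region and Optimal Tradeoff Surface]
A storage-computation-communication (SCC) quadruple $(r,c,L,D)$ in the regime \eqref{eq:regime} is \emph{achievable} if, for every $\epsilon>0$ and all large $N,W,V$, some scheme has loads below $r+\epsilon$, $c+\epsilon$, $L+\epsilon$ and $D+\epsilon$. The achievable quadruples form the region $\mathcal R$. A point $Z\in\mathcal R$ is \emph{Pareto-optimal} if it lies above no other point of $\mathcal R$. These points form the surface $\mathcal O$.
\end{definition}

\section{Main Results}\label{sec:main}
We begin with a small case that shows both the scheme and the counting argument.

\subsection{A Toy Example}
Let $K=N=3$ and let $V$ be even. Node $k$ stores the two files other than $w_k$ and computes its own IVs from them. It lacks only $y_k=v_{k,k}$, which the other two nodes both compute. Cut each $y_k$ into halves and form the array
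\[
\begin{bmatrix}0&y_1'&y_1''\\ y_2'&0&y_2''\\ y_3'&y_3''&0\end{bmatrix}.
\]
Node $k$ uploads the XOR $z_k$ of column $k$, and the AP broadcasts $z_1\oplus z_2$ and $z_2\oplus z_3$. Every node learns all three column sums, cancels the two rows it knows, and is left with its own row. The loads are $(2,\frac43,\frac16,\frac19)$.

No shuffle for this map phase uploads fewer bits. Let $y_1,y_2,y_3$ vary with the other IVs fixed. Suppose that $X_k$ takes $\tau_k$ values and $(X_1,X_2,X_3)$ takes $\tau$ values. Whichever signal node $k$ sends, it must still distinguish $2^V$ values of $y_k$, so $\tau\ge\tau_k2^V$. Multiplying over $k$ and using $\tau_1\tau_2\tau_3\ge\tau$ gives $\tau^2\ge2^{3V}$. Thus at least $3V/2$ bits are uploaded.

\subsection{The SCC Region and Its Optimal Surface}
For $i\in[K]$, let
\[
P_i=\Big(i,\ i\Big(1-\frac{i-1}K\Big),\ \frac1i\Big(1-\frac iK\Big),\ \frac1{i+1}\Big(1-\frac iK\Big)\Big),
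\]
and let $Q_i$ be $P_i$ with its second coordinate replaced by $i$. The superscripts $\rm u$ and $\rm d$ denote projection to the coordinates $(r,c,L)$ and $(r,c,D)$. Put
\[
\mathcal P=\bigcup_{i=2}^{K-1}\triangle P_{i-1}P_iP_K,\qquad
\mathcal F=\triangle P_1P_2Q_2\ \cup\ \mathcal P\ \cup\ \bigcup_{i=2}^{K-1}\boxminus P_iQ_iQ_{i+1}P_{i+1}.
\]

\begin{theorem}[Yan, Tang, Tao and Huang \cite{Star}]\label{thm}
Let $K\ge3$.\footnote{For $K=2$ the union defining $\mathcal P$ is empty and must be replaced by the segment $P_1P_2$. The theorem then holds with the same proof: $x=1$ throughout, and Lemma~\ref{lem:par} follows from $P(t,1)=tP_1+(1-t)P_2$.} The surfaces $\mathcal F^{\rm u}$ and $\mathcal F^{\rm d}$ are the graphs of functions $L^*(r,c)$ and $D^*(r,c)$ on $1\le c\le r\le K$, and
\begin{equation}\label{eq:region}
\mathcal R=\Big\{(r,c,L,D):1\le c\le r\le K,\ L^*(r,c)\le L\le1-\frac rK,\ D^*(r,c)\le D\le L\Big\}.
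\end{equation}
The optimal tradeoff surface is $\mathcal O=\mathcal P$.
\end{theorem}

Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two inclusions in
\begin{equation}\label{eq:main}
\mathcal R=\{Z\text{ in the regime \eqref{eq:regime}}:\ Z\text{ lies above a point of }\mathcal P\},
\end{equation}
and the Appendix restates \eqref{eq:main} as Theorem~\ref{thm}.

We use the following coordinates on $\mathcal P$. Let $g:[1,\infty)\to\mathbb R$ equal $1/j$ at each integer $j$ and be affine between consecutive integers. It is continuous, positive, strictly decreasing and convex. Define
\[
P(t,x)=\Big(K-t,\ 1+\frac{t(x-1)}K,\ \frac{t\,g(x)}K,\ \frac{t\,g(x+1)}K\Big).
\]
Call $(t,x)$ \emph{admissible} if
\[
t\ge0,\qquad 1\le x\le K-1,\qquad t\,g(K-x)\le1.
\]
Call an admissible pair \emph{maximal} if no larger $x$ is admissible with the same $t$. Equivalently, $t\,g(K-x)=1$ or $x=K-1$.

\begin{lemma}\label{lem:par}
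The points $P(t,x)$ with $(t,x)$ admissible form $\mathcal P$. Those with $(t,x)$ maximal form the polygonal line $P_1P_2\cdots P_K$.
\end{lemma}
\begin{IEEEproof}
We have $P_j=P(K-j,j)$ for $j\in[K-1]$, and $P_K=(K,1,0,0)$. Let $x=i-1+\lambda$, where $i\in\{2,\ldots,K-1\}$ and $0\le\lambda\le1$. The vector $P(t,x)-P_K$ is $t$ times an affine function of $\lambda$, so
\[
P(t,x)=\theta_1P_{i-1}+\theta_2P_i+(1-\theta_1-\theta_2)P_K,\qquad
\theta_1=\frac{(1-\lambda)t}{K-i+1},\quad \theta_2=\frac{\lambda t}{K-i}.
\]
As $t\ge0$ and $\lambda$ vary, $(\theta_1,\theta_2)$ runs through all nonnegative pairs, and $\theta_1+\theta_2=t\,g(K-x)$. The admissible pairs with $i-1\le x\le i$ therefore give $\triangle P_{i-1}P_iP_K$. Among them, those with $t\,g(K-x)=1$ give the edge $P_{i-1}P_i$. The admissible pairs with $x=K-1$ give the edge $P_{K-1}P_K$.
\end{IEEEproof}

\begin{remark}[Relation to Earlier Proofs]\label{rem:credit}
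The scheme in Section~\ref{sec:ach} is that of \cite{Star}, written with arrays. It combines the multicasts of \cite{CDC} and the reduced map phase of \cite{EKF} with chain coding at the AP. The inequality in Lemma~\ref{lem:count} is known in entropy or code-length form; see \cite{CDC}, \cite[Lemma~1]{YYW18}, \cite[Lemma~1]{Yu} and \cite[Theorem~1]{KNL}. Our proof keeps the plan of \cite{CDC}, which is to remove a node and sum over the choice of that node, but carries it out by counting. Treating the AP as one more node follows \cite{KNL,Star}. The coordinate $x$ and its maximal value appear in the uplink formula of \cite{YYW18}, and convexity of $1/j$ is a standard tool in these papers. What we add is the counting proof, and the use of inequality \eqref{eq:weight} to place every scheme directly above $\mathcal P$.
\end{remark}

\section{Achievability}\label{sec:ach}
We construct a scheme with loads $P_i$ for each $i\in[K]$ and then share the files among these schemes.

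\subsection{A Coded Scheme for the Corner Points}
Suppose that $i$ divides $V$. A \emph{block of type $i$} consists of $\binom Ki$ files $w_{\mathcal T}$, indexed by the $i$-subsets $\mathcal T$ of $[K]$.
\begin{enumerate}
\item \emph{Map Phase:} Each node $k\in\mathcal T$ stores $w_{\mathcal T}$. It computes $v_{k,\mathcal T}$ and all $v_{q,\mathcal T}$ with $q\notin\mathcal T$.

\item \emph{Shuffle Phase:} For each $(i+1)$-subset $\mathcal S$ of $[K]$, form an $\mathcal S\times\mathcal S$ array with zero diagonal. The other entries of row $k$ are the $i$ equal pieces of $v_{k,\mathcal S\setminus\{k\}}$. Node $k\in\mathcal S$ has computed every row but its own, so it knows all of column $k$. It uploads the XOR $z_k$ of that column. The AP lists these $i+1$ sums in a fixed order and broadcasts the $i$ XORs of consecutive ones.

\item \emph{Reduce Phase:} Starting from $z_k$, node $k\in\mathcal S$ obtains all column sums. Cancelling the other rows leaves row $k$. It thus recovers each missing IV $v_{k,\mathcal T}$, $k\notin\mathcal T$, from the array of $\mathcal T\cup\{k\}$.
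\end{enumerate}
For $i=K$ there are no arrays and nothing is sent.

\subsection{Performance Analysis}
Each file is stored by $i$ nodes, and each of them computes $K-i+1$ IVs from it. Hence $r=i$ and $c=i(K-i+1)/K$. A fraction $1-i/K$ of the IVs is delivered through the arrays. One array delivers $i+1$ IVs using $(i+1)V/i$ uplink bits and $V$ downlink bits. Hence $L=(1-i/K)/i$ and $D=(1-i/K)/(i+1)$, and the loads are $P_i$.

Now take a convex combination $\sum_i\theta_iP_i$ and arbitrary $N$ and $V$. For each $i<K$, form $\lfloor\theta_iN/\binom Ki\rfloor$ blocks of type $i$, padding their IVs with fewer than $i$ zeros to a length divisible by $i$. Treat every remaining file as a block of type $K$. The loads tend to $\sum_i\theta_iP_i$ as $N,V\to\infty$. This proves the inclusion $\supseteq$ in \eqref{eq:main}. The regime \eqref{eq:regime} is convex and contains every $P_i$, so in particular $\mathcal P\subseteq\mathcal R$.

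\section{Converse}\label{sec:conv}
Both links are instances of the following setting. An \emph{exchange} has $m\ge1$ nodes and a finite set $\mathcal B$ of variables, each ranging freely over $\mathbb F_2^V$. Each variable $v$ is wanted by exactly one node, which does not know it, and is known to exactly $j(v)\ge1$ nodes. Each node sends a message that is a function of the variables it knows. The list of all $m$ messages is the \emph{transcript}. For every assignment of the variables, each node must be able to determine those it wants from the transcript and those it knows.

\begin{lemma}\label{lem:count}
The number $\tau$ of distinct transcripts of an exchange satisfies
\[
\log\tau\ \ge\ V\sum_{v\in\mathcal B}\frac1{j(v)}.
\]
\end{lemma}
\begin{IEEEproof}
We use induction on $m$. If $m=1$, then $\mathcal B$ is empty and $\tau=1$. Let $m\ge2$. Suppose that node $k$ can send $\tau_k$ distinct messages and wants $d_k$ variables. Let $\mathcal B_k$ be the set of variables that it neither knows nor wants.

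Freeze the variables outside $\mathcal B_k$ at any values. The message of node $k$ becomes constant, and the other $m-1$ nodes form an exchange on $\mathcal B_k$ with the same numbers $j(v)$. By induction, at least $2^{V\sum_{v\in\mathcal B_k}1/j(v)}$ transcripts occur under this freezing.

For each of the $\tau_k$ messages of node $k$, choose one assignment of its known variables that produces this message. Combine it with each of the $2^{Vd_k}$ assignments of its wanted variables. The resulting $\tau_k2^{Vd_k}$ freezings give pairwise disjoint sets of transcripts. Indeed, a transcript shows the message of node $k$, the message identifies the chosen assignment of the known variables, and decoding then returns the wanted ones. Therefore
\[
\log\tau\ \ge\ \log\tau_k+V\Big(d_k+\sum_{v\in\mathcal B_k}\frac1{j(v)}\Big).
\]
Sum this over $k$. A variable $v$ is wanted by one node and belongs to $\mathcal B_k$ for $m-1-j(v)$ nodes, so its total contribution to the brackets is $1+\frac{m-1-j(v)}{j(v)}=\frac{m-1}{j(v)}$. Also $\prod_k\tau_k\ge\tau$. Hence
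\[
m\log\tau\ \ge\ \log\tau+(m-1)V\sum_{v\in\mathcal B}\frac1{j(v)},
\]
which is the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:above}
The loads $(r,c,L,D)$ of every scheme lie above a point of $\mathcal P$.
\end{lemma}
\begin{IEEEproof}
Let $j(v)$ be the number of nodes that compute the IV $v$. Then $j(v)\ge1$, since otherwise $v$ could be changed without changing the input of any decoder. Let
\[
\mathcal B=\{v_{k,n}:w_n\notin\mathcal M_k\},\qquad t=K-r,
\]
so that $|\mathcal B|=Nt$. If $t=0$, the loads lie above $P_K=(K,1,0,0)$. Assume that $t>0$. With all sums taken over $v\in\mathcal B$, we claim that
\begin{subequations}\label{eq:four}
\begin{align}
\sum\big(j(v)-1\big)&\le NK(c-1),\label{eq:comp}\\
\sum\frac1{j(v)}&\le NKL,\label{eq:up}\\
\sum\frac1{j(v)+1}&\le NKD,\label{eq:down}\\
\sum\frac1{K-j(v)}&\le N.\label{eq:weight}
\end{align}
\end{subequations}

Inequality \eqref{eq:comp} holds because the nonnegative numbers $j(v)-1$, taken over all IVs, add up to $NK(c-1)$.

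For the next two, set the IVs outside $\mathcal B$ to zero. Since the uploads determine $X$, the $K$ nodes with messages $X_1,\ldots,X_K$ form an exchange on $\mathcal B$. It has at most $2^{NKVL}$ transcripts, and Lemma~\ref{lem:count} gives \eqref{eq:up}. Alternatively, let the $K$ nodes send empty messages, and add a node that knows all of $\mathcal B$, wants nothing and sends $X$. This exchange has at most $2^{NKVD}$ transcripts, and each $v$ is known to $j(v)+1$ nodes. Lemma~\ref{lem:count} gives \eqref{eq:down}.

For \eqref{eq:weight}, consider a file stored by $s<K$ nodes. It has $K-s$ IVs in $\mathcal B$, and each has $j(v)\le s$. The file therefore contributes at most $1$ to the sum. A file stored by all nodes contributes nothing.

Let $x\in[1,K-1]$ be the mean of $j(v)$ over $\mathcal B$. The left side of \eqref{eq:comp} equals $Nt(x-1)$. By Jensen's inequality for $g$, the other three left sides are at least
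\[
Nt\,g(x),\qquad Nt\,g(x+1),\qquad Nt\,g(K-x).
\]
Thus \eqref{eq:comp}--\eqref{eq:down} give $(r,c,L,D)\ge P(t,x)$, and \eqref{eq:weight} shows that $(t,x)$ is admissible. By Lemma~\ref{lem:par}, $P(t,x)\in\mathcal P$.
\end{IEEEproof}

If $Z\in\mathcal R$, then by Lemma~\ref{lem:above} the point $Z+(\epsilon,\epsilon,\epsilon,\epsilon)$ lies above a point of $\mathcal P$ for every $\epsilon>0$. Since $\mathcal P$ is compact, so does $Z$. This completes the proof of \eqref{eq:main}.

\section{Conclusion}\label{sec:concl}
The zero-error converse for the star network comes down to the four inequalities \eqref{eq:four}. Two are direct counts, and the other two are the same count of transcripts. Replacing every $j(v)$ by its mean turns any scheme into a time-sharing point that is at least as good. This also explains why the least upload and the least download are attained together: at fixed storage, both decrease in that one mean.

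\appendices
\section{The Relation of Surfaces $\mathcal F$, $\mathcal O$ and Region $\mathcal R$}
We deduce Theorem~\ref{thm} from \eqref{eq:main}. Fix $1\le c\le r\le K$ and put $t=K-r$. Let $x^*$ be the largest $x\in[1,K-1]$ such that
\begin{equation}\label{eq:xstar}
t(x-1)\le K(c-1)\qquad\text{and}\qquad t\,g(K-x)\le1.
\end{equation}
It exists because the conditions are closed and hold at $x=1$. The point $P^*(r,c)=P(t,x^*)$ belongs to $\mathcal P$. Its first coordinate is $r$ and its second is at most $c$. It has two further properties.
\begin{itemize}
\item[(a)] \emph{If $P'\in\mathcal P$ has first two coordinates at most $r$ and $c$, then its last two coordinates are at least those of $P^*(r,c)$. The third coordinates agree only if $P'=P^*(r,c)$.}

Write $P'=P(t',x')$ with $(t',x')$ admissible. Then $t'\ge t$, and $x'$ satisfies \eqref{eq:xstar} with $t'$ in place of $t$, hence also with $t$. So $x'\le x^*$. Since $g$ is positive and strictly decreasing, $t'g(x')\ge t\,g(x^*)$ and $t'g(x'+1)\ge t\,g(x^*+1)$. Equality in the former forces $t'=t$, and also $x'=x^*$ unless $t=0$. In either case $P'=P^*(r,c)$.

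\item[(b)] \emph{If $P\in\mathcal P$ has first two coordinates exactly $r$ and $c$, then $P=P^*(r,c)$.}

Here $P=P(t,x)$ with $(t,x)$ admissible and $t(x-1)=K(c-1)$. If $t>0$, this forces $x^*=x$. If $t=0$, both points are $P_K$.
\end{itemize}

\emph{1) The region.} By \eqref{eq:main} and (a), a quadruple $(r,c,L,D)$ in the regime \eqref{eq:regime} is achievable exactly when it lies above $P^*(r,c)$. This is \eqref{eq:region} with
\[
L^*(r,c)=\Big(1-\frac rK\Big)g(x^*),\qquad D^*(r,c)=\Big(1-\frac rK\Big)g(x^*+1).
\]

\emph{2) The facets.} We show that the graph $\mathcal G=\{(r,c,L^*(r,c),D^*(r,c)):1\le c\le r\le K\}$ equals $\mathcal F$. Its point over $(r,c)$ is $P^*(r,c)$ with the second coordinate raised to $c$. If the first inequality in \eqref{eq:xstar} is tight at $x^*$, nothing is raised and the point is in $\mathcal P$. Otherwise $(t,x^*)$ is maximal. Conversely, $\mathcal P\subseteq\mathcal G$ by (b). Moreover, if $(t,x)$ is maximal, then $x^*=x$ for every $c$ between the second coordinate of $P(t,x)$ and $r$.

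By Lemma~\ref{lem:par}, $\mathcal G$ therefore consists of $\mathcal P$ and the set swept out by the polygonal line $P_1P_2\cdots P_K$ as its second coordinate is raised until it equals the first. The segment $P_iP_{i+1}$ sweeps out $\boxminus P_iQ_iQ_{i+1}P_{i+1}$. For $i=1$ this is $\triangle P_1P_2Q_2$, because $Q_1=P_1$. Hence $\mathcal G=\mathcal F$, and the graphs of $L^*$ and $D^*$ are $\mathcal F^{\rm u}$ and $\mathcal F^{\rm d}$.

\emph{3) The Pareto-optimal points.} Every point of $\mathcal R$ lies above a point of $\mathcal P\subseteq\mathcal R$, so $\mathcal O\subseteq\mathcal P$. Conversely, let $P\in\mathcal P$ and $Z\in\mathcal R$ satisfy $Z\le P$. Choose $P'\in\mathcal P$ with $P'\le Z\le P$. By (b) and (a), $P'=P$, and so $Z=P$. Thus $\mathcal O=\mathcal P$, and Theorem~\ref{thm} is proved.

\end{document}
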